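\documentclass{article}
\usepackage[margin=22truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\sn}{\sigma_{\rm noise}}

\title{Monte Carlo Batch Expected Improvement:\\
Regret Bounds with Linear Speedup and a Sharp Limit on the Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian optimization in which $Q$ inputs are evaluated in parallel.
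The standard practical method for this problem is batch expected improvement (qEI, or qNEI under noise), estimated from $M$ Monte Carlo samples.
However, its theory concerns the selection of a single batch, and it treats the Monte Carlo error as a defect that disappears as $M\to\infty$.
In this paper, we bound the regret of the best input evaluated over the whole run.
For every Gaussian process prior, greedy qNEI computed from $M$ posterior sample paths has expected regret $\tilde O(\sqrt{\gamma_T/T})$ after $T$ evaluations, where $\gamma_T$ is the maximum information gain, provided that $M\ge Q$ and that $M$ is below $T$ by a polylogarithmic factor.
The bound depends on neither $Q$ nor $M$.
We also cover noise-free observations, bounded delays, and, after an initial design, the usual reparameterized estimator.
Furthermore, the upper limit on $M$ is sharp up to logarithmic factors.
Beyond it, the worst-case regret is polynomially larger, and exact qNEI can have constant regret although $\gamma_T=O(\log^2T)$.
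Thus, the guarantee is a consequence of the Monte Carlo error.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) maximizes an expensive black-box function by choosing each query through an acquisition function (AF) built from a Gaussian process (GP) model.
When $Q$ workers are available, parallel BO (PBO) chooses $Q$ queries at a time.
The goal is linear speedup: $T$ evaluations made in $T/Q$ rounds should carry the same guarantee as $T$ sequential evaluations.

A leading PBO method in practice is batch expected improvement, qEI \citep{ginsbourger2010}, together with its version for noisy observations, qNEI \citep{letham2019,balandat2020}.
It is estimated from $M$ Monte Carlo (MC) samples and is often maximized greedily, one input at a time \citep{snoek2012,wilson2018}.
In contrast, regret bounds are known for other methods, such as batched upper confidence bounds \citep{desautels2014} and parallel Thompson sampling (PTS) \citep{kandasamy2018,nava2022}.

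Sugiura, Takeuchi, and Takeno \citep{sugiura2026} narrowed this gap with the randomized kriging believer (RKB), which imputes one posterior draw at the pending inputs and has a simple regret bound independent of $Q$.
They observe that RKB is an MC method with $M=1$, that their proof is confined to this case, and that the MC methods in common use have no such guarantee.
This raises two questions.
Does the method with many samples have a regret bound?
And is the restriction on $M$ an artifact of the proof, or can a more accurate AF give a worse optimizer?

This paper answers both questions for qEI and qNEI.
We measure regret by the best evaluated input, which is the quantity that these AFs are designed to improve and the one reported in the experiments of \citep{sugiura2026}.
The contributions are the following.
\begin{enumerate}
\item We prove linear speedup for greedy qNEI with $M$ posterior sample paths.
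Theorem~\ref{thm1} shows that $M$ and $Q$ enter the number of evaluations needed to find a near-optimal input only additively, at every noise level including zero.
Theorem~\ref{thm2} gives expected regret $\tilde O(\sqrt{\gamma_T/T})$ for all $M$ between $Q$ and nearly $T$.
Corollary~\ref{cor1} transfers both results to the reparameterized estimator.
To our knowledge, these are the first information-gain regret bounds for qEI or qNEI.
\item We show what a large $M$ gains: the algorithm also competes with every fixed design of size somewhat below $M$ (Theorem~\ref{thm3}). PTS has no such guarantee.
\item We show that the limit $M\approx T$ is sharp (Theorem~\ref{thm4}).
For larger $M$, the regret can be larger by a factor of about $M/T$, until it reaches a constant.
In particular, exact qNEI does not have the guarantee that its MC approximation has.
\end{enumerate}

\subsection{Related work}

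\paragraph{Batch expected improvement.}
Existing results describe how well one batch maximizes the exact AF.
They include convergence of stochastic gradient ascent \citep{wang2020}, the $1-1/e$ guarantee for greedy selection \citep{wilson2018}, and convergence of the MC maximizer as $M\to\infty$ \citep{balandat2020,daulton2021}.
Sample paths \citep{wilson2020} have been used inside improvement-based AFs, for example with a single path in \citep{daulton2021}.
The number of paths has also been used as a heuristic control of exploration in Thompson sampling \citep{do2024}.

\paragraph{Sequential expected improvement.}
For $Q=1$, consistency \citep{bect2019} and noise-free rates \citep{bull2011} are known, as are Bayesian regret bounds for a variant that measures improvement from a sampled maximum \citep{takeno2025}.
It is also known that myopic rules can explore too little \citep{russo2018}.
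Theorem~\ref{thm4} is an example of this kind.
Its new content is the number of MC samples at which the failure begins.

\paragraph{Regret analysis for PBO.}
The best general Bayesian bounds that we know are $\tilde O(\sqrt{\gamma_T/T})$, independent of $Q$, for the input recommended after running PTS \citep{nava2022} or RKB \citep{sugiura2026}.
Theorem~\ref{thm2} has the same rate, with larger logarithmic factors.
In the frequentist setting, Takeno and Iwazaki \citep{takeno2026} obtain an additive dependence on $Q$ for batched Thompson sampling under noise.
Their noise-free simple regret bounds are no better than the sequential rates for $T/Q$ evaluations, whereas Theorem~\ref{thm1} gives a Bayesian noise-free rate in terms of $T$.
The Bayesian proofs in \citep{nava2022,sugiura2026} rest on the fact that one posterior draw has the same law as the objective.
This does not suffice here, because a maximizer of the average improvement need not be near-optimal for a typical draw.

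\paragraph{Proof techniques.}
We use Occam and sample compression bounds \citep{blumer1987,littlestone1986}, a dictionary of high-variance inputs as in \citep{engel2004}, and the standard count of such inputs by information gain \citep{srinivas2010,cai2021}.
We combine them with a logarithmic potential and a three-way split of the sampled improvement.

\section{Preliminaries}

This section fixes the setting.
We write $g^*(S)=\max_{x\in S}g(x)$, with $g^*(\emptyset)=-\infty$, and $a_+=\max\{a,0\}$.
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Problem statement}

We maximize $f:\X\to\mathbb R$, where $\X$ is a finite set or a compact subset of $\mathbb R^d$.
A fixed, finite, nonempty initial design $A_0$ is observed first.
Then $B$ batches of $Q$ inputs are selected, and $T=QB\ge2$.
Let $A_b$ consist of $A_0$ and the inputs of batches $1,\ldots,b$.

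When batch $b$ is selected, the observations from batches $1,\ldots,b-2$ are available, together with some part of those from batch $b-1$.
Which part is available is independent of $f$, the noise, and the algorithm.
Synchronous PBO is the case in which all of batch $b-1$ is available.
The setting also covers asynchronous PBO with delays of at most $Q$ queries, as in \citep{desautels2014,takeno2026}: one keeps the current batch in a queue and selects the next batch when a worker finds the queue empty.

\subsection{Gaussian process regression}

\begin{assumption}\label{asm}
The function $f\sim\mathcal{GP}(\mu_0,k)$ has continuous sample paths, with $|\mu_0(x)|\le1$ and $k(x,x)\le1$ for all $x$.
Each observation is the value of $f$ plus independent $\mathcal N(0,\sn^2)$ noise, where $\sn\ge0$.
\end{assumption}

Let $\cH_b$ denote the inputs, available observations, and internal randomness accumulated before batch $b$ is selected.
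The law of $f$ given $\cH_b$ is the usual GP posterior.
For a tuple $Z$ of inputs, let $\sigma_\lambda^2(x;Z)$ be the posterior variance of $f(x)$ after observing $Z$ with noise variance $\lambda^2$.
Equivalently,
\begin{equation}\label{eq:variance}
\sigma_\lambda^2(x;Z)=\min_{\bm\beta}\Big\{{\rm Var}\Big(f(x)-\sum_i\beta_if(z_i)\Big)+\lambda^2\|\bm\beta\|_2^2\Big\}.
\end{equation}

The next definition treats finite and continuous domains together.
\begin{definition}\label{def:L}
For $\epsilon_0\in(0,1]$, let $u=\epsilon_0T^{-8}$.
Let $V\subset\X$ be a smallest finite set that admits a measurable map $\pi:\X\to V$ with $\E[\omega(f)]\le u$, where $\omega(g)=\sup_{x\in\X}|g(x)-g(\pi x)|$.
Define $L(\epsilon_0)=\log(|V|/u)$.
\end{definition}
For finite domains, $L(\epsilon_0)\le\log(|\X|T^8/\epsilon_0)$.
If $f$ has an integrable Lipschitz or H\"older constant, as under the assumptions of \citep{srinivas2010,sugiura2026}, a grid gives $L(\epsilon_0)=O(d\log(T/\epsilon_0))$.
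The notation $\tilde O$ hides powers of such logarithms.
The set $V$ is used only in the analysis.

\subsection{Batch expected improvement}

The qNEI of a set $S$ \citep{balandat2020} is
\begin{equation}
\alpha_b(S)=\E\big[f^*(A_{b-1}\cup S)-f^*(A_{b-1})\mid\cH_b\big].
\end{equation}
In the synchronous noise-free case, $f^*(A_{b-1})$ is the best observed value and $\alpha_b$ is the classical qEI.
We use the name qNEI for both.

\subsection{Regret and maximum information gain}

The regret after $b$ batches, and the number of evaluations spent until an $\epsilon$-optimal input has been selected, are
\begin{equation}
r_b=f^*(\X)-f^*(A_b),\qquad T_\epsilon=Q\sum_{b=0}^{B-1}\bm1\{r_b>\epsilon\}.
\end{equation}
Since $r_b$ is nonincreasing, $\Pr(r_B>\epsilon)\le\E[T_\epsilon]/T$.
Probabilities and expectations are over $f$, the noise, and the algorithm.
Without noise, $r_B$ is the usual simple regret.
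With noise, it measures the best evaluated input without requiring that this input be identified, as in \citep{kandasamy2018}.

For $\lambda>0$, the maximum information gain is
\begin{equation}\label{eq:mig}
\gamma_T(\lambda)=\sup_{z_1,\ldots,z_T\in\X}\frac12\sum_{t=1}^T\log\big(1+\lambda^{-2}\sigma_\lambda^2(z_t;z_1,\ldots,z_{t-1})\big),
\end{equation}
in the form given by Lemma~5.3 of \citep{srinivas2010}.
We write $\Gamma_T(\lambda)=1+\gamma_T(\lambda)$ and, if $\sn>0$, $\gamma_T=\gamma_T(\sn)$.
It is known that $\gamma_T(\lambda)=O(\log^{d+1}(T/\lambda^2))$ for Gaussian kernels and $\gamma_T(\lambda)=\tilde O((T/\lambda^2)^{d/(2\nu+d)})$ for Mat\'ern-$\nu$ kernels with $\nu>1/2$ \citep{srinivas2010,vakili2021,iwazaki2025}.

\section{Monte Carlo batch expected improvement}\label{sec:method}

Algorithm~\ref{alg} draws $M$ independent posterior paths $g_1,\ldots,g_M$ for each batch and greedily maximizes
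\begin{equation}\label{eq:mc}
\hat\alpha_b(S)=\frac1M\sum_{j=1}^M\big(g_j^*(A_{b-1}\cup S)-g_j^*(A_{b-1})\big).
\end{equation}
It has no confidence width parameter and no forced exploration, and ties may be broken in any way.
For $M=Q=1$, it is Thompson sampling up to ties.
By $M=\infty$ we mean that the exact AF $\alpha_b$ is used in place of $\hat\alpha_b$.

\begin{algorithm}[t]
\caption{Greedy Monte Carlo qNEI}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} GP model, initial design $A_0$, batch size $Q$, number of samples $M$
\FOR{$b=1,\ldots,B$}
\STATE Draw $g_1,\ldots,g_M$ independently from $p(f\mid\cH_b)$, and set $S\gets\emptyset$
\FOR{$i=1,\ldots,Q$}
\STATE Choose $x_{b,i}\in\mathop{\rm argmax}_{x\in\X}\hat\alpha_b(S\cup\{x\})$, and set $S\gets S\cup\{x_{b,i}\}$
\ENDFOR
\STATE Submit $x_{b,1},\ldots,x_{b,Q}$ for evaluation, and set $A_b\gets A_{b-1}\cup S$
\ENDFOR
\end{algorithmic}
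\end{algorithm}

Implementations often avoid whole paths by using a \emph{reparameterized estimator} \citep{wilson2018,balandat2020,daulton2021}.
For each batch, one draws $M$ independent posterior samples of $f$ on $A_{b-1}$ and keeps them fixed.
Let $h_j$ be the conditional mean of $f$ given the $j$-th sample.
In Eq.~\eqref{eq:mc}, the values of $g_j$ on $A_{b-1}$ are replaced by that sample, and its values on $S$ by
\begin{equation}\label{eq:reparam}
(h_j(x))_{x\in S}+\bm P_S\bm z_j,\qquad\bm z_j\sim\mathcal N(0,\bm I_{|S|}).
\end{equation}
Here $\bm P_S\bm P_S^\top$ is the covariance matrix of $f$ on $S$ given its exact values on $A_{b-1}$.
The vectors $\bm z_j$ are fixed during each maximization, and they may be extended or redrawn between greedy steps.

\section{Regret analysis}

This section states a condition on the maximization of the AF, followed by the upper and lower bounds.

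\subsection{Theoretical condition for the greedy steps}

We allow each step to be inexact.
\begin{condition}\label{cnd}
Given $\cH_b$, the paths $g_1,\ldots,g_M$ of batch $b$ are independent posterior draws, and the paths and the selected batch are jointly independent of $f$.
With probability at least $1-1/T$, every input $x_{b,i}$ maximizes $x\mapsto\hat\alpha_b(\{x_{b,1},\ldots,x_{b,i-1},x\})$ up to an additive error $\zeta\ge0$.
\end{condition}
Algorithm~\ref{alg} satisfies Condition~\ref{cnd} with $\zeta=0$.

\subsection{Regret upper bounds}

We begin with the number of evaluations needed to reach a given accuracy.
\begin{theorem}[Evaluations needed to find an $\epsilon$-optimal input]\label{thm1}
Let $\epsilon\in(0,1]$, $L=L(\epsilon)$, and $\lambda=\max\{\sn,\epsilon\}$.
Let Assumption~\ref{asm} and Condition~\ref{cnd} hold with $M\ge Q$ and $\zeta\le\epsilon/(540LM)$.
Then
\begin{equation}
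\E[T_\epsilon]\le C\Big(L^2M+L^6\,\Gamma_T(\lambda)\frac{\lambda^2}{\epsilon^2}\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Expected regret]\label{thm2}
Let $L=L(1/T)$.
Let Assumption~\ref{asm} and Condition~\ref{cnd} hold with $Q\le M\le cT/L^3$.
Then, for every positive $\lambda\ge\sn$,
\begin{equation}
\E[r_B]\le C\Big(L^{7/2}\lambda\sqrt{\frac{\Gamma_T(\lambda)}{T}}+L^{9/2}\frac{\Gamma_T(\lambda)}{T}+LM\zeta\Big).
\end{equation}
In particular, for a fixed prior and a fixed $\sn>0$, Algorithm~\ref{alg} satisfies $\E[r_B]=\tilde O(\sqrt{(1+\gamma_T)/T})$, uniformly in such $Q$ and $M$.
\end{theorem}
The proofs are in Appendices~\ref{apn:main} and~\ref{apn:upper}.

Theorem~\ref{thm2} allows batches so large that the whole run has only $O(L^3)$ rounds.
Without noise, Theorem~\ref{thm1} gives faster rates.
For Gaussian kernels, it gives $\E[T_\epsilon]\le M\,{\rm polylog}(T/\epsilon)$.
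For Mat\'ern-$\nu$ kernels and any fixed $\delta>0$, it gives $r_B=\tilde O(T^{-\nu/d})$ with probability at least $1-\delta$, whenever $Q\le M\le\delta T/{\rm polylog}(T)$.

The proof starts from the following observation.
A greedy step could select the maximizer of any one path, so its improvement, summed over the paths, is at least the largest remaining regret of a path.
Hence, every step whose summed improvement is at least $\epsilon$ lowers
\begin{equation}
\sum_{j=1}^M\log\Big(1+\frac{\text{remaining regret of }g_j}{\epsilon}\Big)
\end{equation}
by a constant.
If this decrease carried over from the paths to $f$, there could be only $\tilde O(M)$ such steps.
It does not carry over directly, because the batch is fitted to the paths: a union bound over batches costs $QL$, which exceeds the guaranteed decrease of order $Q$.

We therefore compare each improvement with the best value among the inputs that are already accurately estimated.
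Improvement close to this value has a small range, so it is hardly overfitted.
Improvement well below it is exhausted geometrically fast.
Improvement above it can be pure overfitting, but it is bounded by the improvement offered by all inputs that the batch will evaluate \emph{or make accurately estimated}.
This larger set is determined by a few high-variance members of the batch, whose total number is controlled by the information gain.
The improvement that it offers therefore does carry over to $f$.

Next, we turn to the reparameterized estimator.
\begin{corollary}[Reparameterized estimator]\label{cor1}
Let Assumption~\ref{asm} hold, and let $\tau=\sup_{x\in\X}\sigma_0(x;A_0)$.
Run Algorithm~\ref{alg} with the estimator \eqref{eq:reparam} and $M\ge Q$.
Then the bound of Theorem~\ref{thm1} holds if $CL^{3/2}M\sqrt Q\,\tau\le\epsilon$.
If $M\le cT/L^3$, the bound of Theorem~\ref{thm2} holds with $LM\zeta$ replaced by $L^{3/2}M\sqrt Q\,\tau$.
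In each case, $L$ is as in the corresponding theorem.
\end{corollary}
The proof is in Appendix~\ref{apn:upper}.

Here $\tau$ is the \emph{noise-free} interpolation error of $A_0$, even when the observations are noisy, so it decreases quickly with $|A_0|$.
To reach a target $\tau$, add an input $x$ to $A_0$ as long as some $x$ has $\sigma_\tau(x;A_0)>\tau$.
By Eq.~\eqref{eq:mig}, the number $n$ of additions satisfies $n\log2\le2\gamma_n(\tau)$.
Thus, under noise, the rate of Theorem~\ref{thm2} is preserved by $O(\log^{d+1}T)$ initial inputs for Gaussian kernels, and by $\tilde O((M\sqrt Q)^{d/\nu}T^{d/(2\nu+d)})$ initial inputs for Mat\'ern-$\nu$ kernels.
For linear kernels, $d$ inputs give $\tau=0$.

The preceding bounds do not improve as $M$ grows.
The following one does, and it does not involve the information gain.
\begin{theorem}[Comparison with fixed designs]\label{thm3}
Let Assumption~\ref{asm} hold, let $L=L(1/T)$, and run Algorithm~\ref{alg} with $M\le T$.
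For every fixed $S^\circ\subset\X$ with $|S^\circ|=n\ge1$,
\begin{equation}
\E\big[f^*(S^\circ)-f^*(A_B)\big]\le C\sqrt L\exp\Big(-\frac{T}{4\max\{n,Q\}}\Big)+CL^{3/2}\frac nM.
\end{equation}
For PTS, there are priors with $L=O(\log^2T)$ and $n=1$ on which the left-hand side tends to $1$ as $T\to\infty$.
\end{theorem}
The proof is in Appendix~\ref{apn:design}.

\subsection{Regret lower bound}

Finally, we show that the upper limit on $M$ cannot be removed.
\begin{theorem}[Too many samples]\label{thm4}
Let $T$ be sufficiently large and let $CT\log T\le M\le\infty$.
There are a domain with $|\X|=T^{O(1)}$, a one-point initial design, and a prior that satisfies Assumption~\ref{asm} and $\gamma_T(1)=O(\log^2T)$, such that for every batch size $Q$ and every $\sn\ge0$, Algorithm~\ref{alg} satisfies
\begin{equation}
\E[r_B]\ge c\min\Big\{1,\ \frac MT\cdot\frac1{\sqrt{T\log T}}\Big\}.
\end{equation}
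In particular, greedy maximization of exact qNEI has $\E[r_B]\ge c$.
\end{theorem}
The proof is in Appendix~\ref{apn:lower}.

On the same prior with $\sn\le1$, Theorem~\ref{thm2} gives regret $\tilde O(T^{-1/2})$ for any number of samples between $Q$ and $cT/\log^3T$.
The prior contains many inputs with tiny independent fluctuations, and a region that probably holds the optimum although each input in it is very unlikely to be an improvement.
Exact qNEI spends its whole budget on the fluctuations.
A sample path, however, typically has its maximum in the region, and this maximum receives weight $1/M$ in Eq.~\eqref{eq:mc}.
The region is ignored once this weight is too small.
Together with Theorems~\ref{thm2} and~\ref{thm3}, this singles out $M\approx T$, up to logarithmic factors, as the choice with the strongest of these guarantees.

\section{Conclusion}

We proved that greedy MC qNEI attains the information-gain regret rate with linear speedup for every GP prior.
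The guarantee holds as long as the number of samples lies between the batch size and roughly the evaluation budget, and it fails above this range and for the exact AF.

Several questions remain.
First, our powers of $L$ are not optimized, and they matter in high dimension.
Second, we do not treat joint maximization, quasi-MC samples, pruning of past inputs, or the smoothing used in \citep{ament2023}, and we make no claim about cumulative regret or about identifying the best input under noise.
Third, Theorem~\ref{thm4} concerns a worst-case prior that depends on $T$ and $M$.
It does not rule out good behavior of exact qNEI under a fixed stationary kernel.

\begin{thebibliography}{99}\small
\bibitem{ament2023} S.~Ament, S.~Daulton, D.~Eriksson, M.~Balandat, and E.~Bakshy. Unexpected improvements to expected improvement for Bayesian optimization. In \emph{NeurIPS}, 2023.
\bibitem{balandat2020} M.~Balandat, B.~Karrer, D.~R. Jiang, S.~Daulton, B.~Letham, A.~G. Wilson, and E.~Bakshy. BoTorch: A framework for efficient Monte-Carlo Bayesian optimization. In \emph{NeurIPS}, 2020.
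\bibitem{bect2019} J.~Bect, F.~Bachoc, and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25, 2019.
\bibitem{blumer1987} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Occam's razor. \emph{Information Processing Letters}, 24, 1987.
\bibitem{bull2011} A.~D. Bull. Convergence rates of efficient global optimization algorithms. \emph{JMLR}, 12, 2011.
\bibitem{cai2021} X.~Cai, S.~Gomes, and J.~Scarlett. Lenient regret and good-action identification in Gaussian process bandits. In \emph{ICML}, 2021.
\bibitem{daulton2021} S.~Daulton, M.~Balandat, and E.~Bakshy. Parallel Bayesian optimization of multiple noisy objectives with expected hypervolume improvement. In \emph{NeurIPS}, 2021.
\bibitem{desautels2014} T.~Desautels, A.~Krause, and J.~W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. \emph{JMLR}, 15, 2014.
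\bibitem{do2024} B.~Do, T.~Adebiyi, and R.~Zhang. Epsilon-greedy Thompson sampling to Bayesian optimization. arXiv:2403.00540, 2024.
\bibitem{engel2004} Y.~Engel, S.~Mannor, and R.~Meir. The kernel recursive least-squares algorithm. \emph{IEEE Transactions on Signal Processing}, 52, 2004.
\bibitem{ginsbourger2010} D.~Ginsbourger, R.~Le~Riche, and L.~Carraro. Kriging is well-suited to parallelize optimization. In \emph{Computational Intelligence in Expensive Optimization Problems}. Springer, 2010.
\bibitem{iwazaki2025} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In \emph{NeurIPS}, 2025.
\bibitem{kandasamy2018} K.~Kandasamy, A.~Krishnamurthy, J.~Schneider, and B.~P\'oczos. Parallelised Bayesian optimisation via Thompson sampling. In \emph{AISTATS}, 2018.
\bibitem{letham2019} B.~Letham, B.~Karrer, G.~Ottoni, and E.~Bakshy. Constrained Bayesian optimization with noisy experiments. \emph{Bayesian Analysis}, 14, 2019.
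\bibitem{littlestone1986} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
\bibitem{nava2022} E.~Nava, M.~Mutn\'y, and A.~Krause. Diversified sampling for batched Bayesian optimization with determinantal point processes. In \emph{AISTATS}, 2022.
\bibitem{nemhauser1978} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 14, 1978.
\bibitem{russo2018} D.~Russo and B.~Van~Roy. Learning to optimize via information-directed sampling. \emph{Operations Research}, 66, 2018.
\bibitem{russo2022} D.~Russo and B.~Van~Roy. Satisficing in time-sensitive bandit learning. \emph{Mathematics of Operations Research}, 47, 2022.
\bibitem{snoek2012} J.~Snoek, H.~Larochelle, and R.~P. Adams. Practical Bayesian optimization of machine learning algorithms. In \emph{NeurIPS}, 2012.
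\bibitem{srinivas2010} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010.
\bibitem{sugiura2026} S.~Sugiura, I.~Takeuchi, and S.~Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.
\bibitem{takeno2025} S.~Takeno, Y.~Inatsu, M.~Karasuyama, and I.~Takeuchi. Regret analysis of posterior sampling-based expected improvement for Bayesian optimization. \emph{TMLR}, 2025.
\bibitem{takeno2026} S.~Takeno and S.~Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
\bibitem{vakili2021} S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. In \emph{AISTATS}, 2021.
\bibitem{wang2020} J.~Wang, S.~C. Clark, E.~Liu, and P.~I. Frazier. Parallel Bayesian global optimization of expensive functions. \emph{Operations Research}, 68, 2020.
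\bibitem{wilson2018} J.~T. Wilson, F.~Hutter, and M.~P. Deisenroth. Maximizing acquisition functions for Bayesian optimization. In \emph{NeurIPS}, 2018.
\bibitem{wilson2020} J.~T. Wilson, V.~Borovitskiy, A.~Terenin, P.~Mostowsky, and M.~P. Deisenroth. Efficiently sampling functions from Gaussian process posteriors. In \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Tail bound derived from Condition~\ref{cnd}}\label{apn:main}

This section proves Lemma~\ref{lem:main}, from which Theorems~\ref{thm1} and~\ref{thm2} follow.
Fix $\epsilon_0\in(0,1]$, take $u,V,\pi,\omega$, and $L=L(\epsilon_0)$ from Definition~\ref{def:L}, and set $R=4\sqrt L$.
Then $|V|e^{-L}=u\le T^{-8}$, $L\ge5$, and $R/2\ge1+\sqrt{2L}$.
A standard normal variable exceeds $t\ge0$ in absolute value with probability at most $e^{-t^2/2}$.
Hence, with $\xi(g)=2\omega(g)+(\max_Vg-\min_Vg-R)_+$,
\begin{equation}\label{eq:range}
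\Pr\big(\max\nolimits_V|f|>R/2\big)\le u,\qquad\E[\xi(f)]\le4u,\qquad r_b\le R+\xi(f).
\end{equation}
Every sampled path has the same unconditional law as $f$.

We need two auxiliary lemmas.
For a tuple $S$ of elements of $V$, possibly empty, let $\ell(S)=\max\{|S|,1\}$.

\begin{lemma}\label{lem:uniform}
Let $f,g_1,\ldots,g_M$ be i.i.d.\ random functions.
For each tuple $S$, fix a measurable functional $\phi_S$ with values in $[0,\bar\phi]$, where $\bar\phi>0$, and a measurable set $E_S$ of functions.
Each of the following holds with probability at least $1-3u$.
\begin{enumerate}
\item[(i)] For all $S$, $\ \sum_j\phi_S(g_j)\le2M\,\E[\phi_S(f)]+\bar\phi L\,\ell(S)$.
\item[(ii)] For all $S$ such that no $g_j$ lies in $E_S$, $\ \Pr(f\in E_S)\le L\,\ell(S)/M$.
\end{enumerate}
\end{lemma}
\begin{proof}[\bf Proof of Lemma~\ref{lem:uniform}]
Since $e^t\le1+2t$ on $[0,1]$, we have $\E\exp(\sum_j\phi_S(g_j)/\bar\phi)\le\exp(2M\E[\phi_S(f)]/\bar\phi)$.
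By Markov's inequality, (i) fails for a given $S$ with probability at most $e^{-L\ell(S)}$.
The same is true of (ii), because $(1-p)^M\le e^{-Mp}$.
Summing over $S$ gives $e^{-L}+\sum_{n\ge1}(|V|e^{-L})^n\le3u$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\lambda\ge\max\{\sn,\epsilon_0\}$.
Suppose that $\cH_b$ contains observations at $x_1,\ldots,x_n$, where $n\le T$, and let $Z=(\pi x_1,\ldots,\pi x_n)$.
Then the standard deviation of $f(v)$ given $\cH_b$ is at most $2\sigma_\lambda(v;Z)$ for every $v\in V$.
\end{lemma}
\begin{proof}[\bf Proof of Lemma~\ref{lem:round}]
The posterior variance depends only on the observed inputs, so we may regard them as fixed.
Let $s=\sigma_\lambda(v;Z)$, and let $\bm\beta$ attain the minimum in Eq.~\eqref{eq:variance}.
Then $\|\bm\beta\|_1\le\sqrt T s/\lambda$.
Each Gaussian variable $f(x_i)-f(\pi x_i)$ has mean absolute value at most $u$, and thus standard deviation at most $2u$.
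Applying the weights $\bm\beta$ to the actual observations therefore gives a predictor of $f(v)$ whose error has standard deviation at most $s+2u\sqrt Ts/\lambda\le2s$.
The posterior standard deviation is no larger.
\end{proof}

\begin{lemma}\label{lem:main}
Let Assumption~\ref{asm} and Condition~\ref{cnd} hold, with $Q\le M\le T$ and $T\ge\max\{L,100\}$.
Let $\lambda\ge\max\{\sn,\epsilon_0\}$ and $\epsilon\ge\max\{\epsilon_0,540LM\zeta\}$.
Then, for $0\le b_0\le B$,
\begin{equation}\label{eq:main}
Q\sum_{b=b_0+2}^B\Pr(r_b>\epsilon)\le CLM\min\Big\{L,\frac{\E[r_{b_0}]}{\epsilon}\Big\}+CL^3\,\Gamma_T(\lambda)\Big(1+\frac{L^3\lambda^2}{\epsilon^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}[\bf Proof of Lemma~\ref{lem:main}]
Write $\tilde A_b=\pi(A_b)$, and set
\begin{equation}
\kappa=\frac\epsilon3,\qquad w=\frac{\kappa}{90L},\qquad\rho=\frac{w}{4\sqrt L}.
\end{equation}
Since $e^L\ge T^8/\epsilon_0$ and $M,L\le T$, we have
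\begin{equation}\label{eq:logs}
\log(1+R/\kappa)\le L,\qquad\log(3MR/\kappa)\le L.
\end{equation}

\medskip\noindent\emph{Step 1: the dictionary.}
For a tuple $Z$ in $V$, define
\begin{equation}
\cK(Z)=\{v\in V:\sigma_\lambda(v;Z)\le\rho\},\qquad\bar A(Z)=\tilde A_0\cup Z\cup\cK(Z).
\end{equation}
Both sets grow when $Z$ is extended.
Start from the empty tuple $Z_0$ and go through the rounded inputs $\pi x_{b,i}$ in the order of selection.
Append an input to the current tuple $Z$ exactly when it is not in $\cK(Z)$; repetitions are allowed.
Let $Z_b$ be the tuple after batch $b$, which we call the dictionary, and let $\bar A_b=\bar A(Z_b)$.
By construction, $\tilde A_b\subset\bar A_b$.
Each appended input contributes at least $\frac12\log(1+\rho^2/\lambda^2)\ge\frac12\rho^2/(\rho^2+\lambda^2)$ to the sum in Eq.~\eqref{eq:mig}.
Hence
\begin{equation}\label{eq:N}
|Z_B|\le N:=2\gamma_T(\lambda)\big(1+\lambda^2/\rho^2\big),\qquad N+1\le C\,\Gamma_T(\lambda)\big(1+L^3\lambda^2/\epsilon^2\big).
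\end{equation}
Call a batch $b\ge2$ \emph{quiet} if $Z_b=Z_{b-2}$.
At most $2N$ batches are not quiet.

\medskip\noindent\emph{Step 2: the potential.}
For a function $g$, let $\Lambda_g$ be the measure on $[g^*(V)-R,\,g^*(V)]$ with density $t\mapsto1/(\kappa+g^*(V)-t)$.
For nonempty $S\subset V$, let $\Psi_g(S)=\Lambda_g((g^*(S),\infty))$.
This quantity decreases as $S$ grows, and by Eq.~\eqref{eq:logs},
\begin{equation}\label{eq:psi}
0\le\Psi_g(S)\le\min\big\{L,\ (g^*(V)-g^*(S))/\kappa\big\}.
\end{equation}
Let $\E_b$ denote expectation given $\cH_b$ and the paths and inputs of batch $b$.
By Condition~\ref{cnd}, $f$ still has law $p(f\mid\cH_b)$ under $\E_b$.
For $b\ge2$, define the nonnegative variables
\begin{equation}
D_b=\E_b\big[\Psi_f(\tilde A_{b-1})-\Psi_f(\tilde A_b)\big],\qquad\bar D_b=\E_b\big[\Psi_f(\bar A_{b-2})-\Psi_f(\bar A_b)\big].
\end{equation}
From now on, sums over $b$ run from $b_0+2$ to $B$.
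Telescoping and $\tilde A_{b_0}\subset\bar A_{b_0}$ give
\begin{equation}\label{eq:telescope}
\sum_b\E[D_b]\le\E[\Psi_f(\tilde A_{b_0})],\qquad\sum_b\E[\bar D_b]\le2\,\E[\Psi_f(\tilde A_{b_0})].
\end{equation}

\medskip\noindent\emph{Step 3: a good event.}
In batch $b\ge2$, write $\cK=\cK(Z_{b-2})$.
For each function $g$, split the real line into a \emph{low}, a \emph{middle}, and a \emph{high} band:
\begin{equation}
(-\infty,\ g^*(\cK)-5w],\qquad(g^*(\cK)-5w,\ g^*(\cK)],\qquad(g^*(\cK),\ \infty).
\end{equation}
The first two are empty if $\cK=\emptyset$.
For a tuple $S$ in $V$, let $Z_{b-1}S$ denote concatenation, and define
\begin{align}
\phi_S(g)&=\Lambda_g\Big(\big(g^*(\tilde A_{b-1}),\,g^*(\tilde A_{b-1}\cup S)\big]\cap\text{middle band of }g\Big)\in[0,5w/\kappa],\\
\chi_S(g)&=\Psi_g(\bar A_{b-2})-\Psi_g\big(\bar A(Z_{b-1}S)\big)\in[0,L],\\
E_S&=\big\{g:\ g^*(V)-g^*(\tilde A_{b-1}\cup S)>2\kappa\big\}.
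\end{align}
These three families are determined by $\cH_b$.
Let $\cE$ be the event on which the following hold in every batch $b\ge2$.
\begin{enumerate}
\item[(a)] Every greedy step has error at most $\zeta$.
\item[(b)] For all $j$, $\omega(g_j)\le\epsilon_0T^{-4}$ and $\max_V|g_j|\le R/2$.
\item[(c)] For all $j$ and all $v\in\cK$, $|g_j(v)-f(v)|\le w$.
\item[(d)] The conclusions of Lemma~\ref{lem:uniform}, applied given $\cH_b$, hold for $(\phi_S)$, $(\chi_S)$, and $(E_S)$.
\end{enumerate}
There are at most $T^2$ paths in total.
By Markov's inequality and Eq.~\eqref{eq:range}, (b) fails with probability at most $T^{-2}+T^{-6}$.
For (c), the observations behind $Z_{b-2}$ are in $\cH_b$.
By Lemma~\ref{lem:round}, $g_j(v)-f(v)$ is therefore conditionally a centered Gaussian with variance at most $8\rho^2=w^2/(2L)$.
Thus (c) fails with probability at most $T^2|V|e^{-L}\le T^{-6}$.
Finally, (a) and (d) fail with probability at most $1/T$ and $9T^{-7}$, respectively.
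Altogether, $\Pr(\cE^c)\le2/T$.

\medskip\noindent\emph{Step 4: counting the steps with large gain.}
Work on $\cE$, and consider a greedy step of batch $b\ge2$.
Let $a_j$ be the maximum of $g_j$ over $\tilde A_{b-1}$ and the rounded inputs selected earlier in the batch, and let $a_j'$ be this maximum after the step.
We say that the step \emph{sweeps} the interval $(a_j,a_j']$ on path $j$.
Different steps sweep disjoint intervals on each path.
The \emph{gain} of the step is $G=\sum_j(a_j'-a_j)$.
Since $M\zeta+2M\epsilon_0T^{-4}\le w$, properties (a) and (b) give
\begin{equation}\label{eq:greedy}
\sum_j\big(g_j(v)-a_j\big)_+\le G+w\qquad(v\in V).
\end{equation}
Taking for $v$ a maximizer of $g_j$ on $V$, we obtain
\begin{equation}\label{eq:residual}
g_j^*(V)-a_j\le G+w\qquad(j=1,\ldots,M).
\end{equation}

Let $n_b$ be the largest integer such that each of the first $n_b$ steps of batch $b$ has gain at least $\kappa$, and call these steps \emph{active}.
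Classify each active step as low, middle, or high by choosing a band in which it sweeps total length at least $G/3$, summed over the paths.
For an active step, (b) and Eq.~\eqref{eq:residual} show that the density of $\Lambda_{g_j}$ is at least $1/(\kappa+G+w)\ge1/(3G)$ on the swept interval.
Therefore,
\begin{equation}\label{eq:mass}
\sum_j\Lambda_{g_j}\big((a_j,a_j']\cap\text{chosen band of }g_j\big)\ge\frac19.
\end{equation}
We now count the three classes.

\smallskip\noindent\emph{Middle steps.}
Let $S$ be the tuple of rounded inputs selected at the middle steps of batch $b$, and suppose that $S$ is nonempty.
On path $j$, these steps sweep disjoint subintervals of $(g_j^*(\tilde A_{b-1}),\,g_j^*(\tilde A_{b-1}\cup S)]$.
Also, $\E_b[\phi_S(f)]\le D_b$, because $S\subset\tilde A_b$.
By Eq.~\eqref{eq:mass} and (d),
\begin{equation}
\frac{|S|}9\le\sum_j\phi_S(g_j)\le2MD_b+\frac{5w}{\kappa}L|S|=2MD_b+\frac{|S|}{18}.
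\end{equation}
Hence batch $b$ has at most $36MD_b$ middle steps.

\smallskip\noindent\emph{High steps.}
In a quiet batch, every rounded input lies in $\cK$, so there is no high step.
In any other batch, write $Z_b=Z_{b-1}U$, so that $\ell(U)\le|Z_b|-|Z_{b-2}|$.
A value swept in the high band of $g_j$ exceeds both $g_j^*(\tilde A_{b-1})$ and $g_j^*(\cK)$, and hence it exceeds $g_j^*(\bar A_{b-2})$.
It is also at most $g_j^*(\tilde A_b)\le g_j^*(\bar A_b)$.
By Eq.~\eqref{eq:mass} and (d), the number of high steps is therefore at most
\begin{equation}
9\sum_j\chi_U(g_j)\le18M\bar D_b+9L^2\big(|Z_b|-|Z_{b-2}|\big).
\end{equation}

\smallskip\noindent\emph{Low steps.}
We may assume that $\cK\ne\emptyset$.
Let $v^\dagger$ maximize $f$ on $\cK$.
By (c), $g_j(v^\dagger)\ge g_j^*(\cK)-2w$ for all $j$.
Let
\begin{equation}
F=\sum_j\big(g_j^*(\cK)-5w-a_j\big)_+
\end{equation}
be the length that remains to be swept in the low bands.
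It is at most $MR$ at the start of the batch and never increases within the batch.
Before an active step, Eq.~\eqref{eq:greedy} with $v=v^\dagger$ gives $F\le G+w\le2G$.
A low step thus decreases $F$ by at least $G/3\ge\max\{F/6,\kappa/3\}$.
It multiplies $F$ by at most $5/6$, and it can occur only while $F\ge\kappa/3$.
By Eq.~\eqref{eq:logs}, a batch has at most $1+6L\le7L$ low steps.

Next, we show that few batches have a low step.
Let $b$ be quiet with $n_b\ge1$, and let $v_1\in\cK$ be its first rounded input.
If $f(v_1)<f(v^\dagger)-3w$, then (c) gives $g_j(v^\dagger)>g_j(v_1)+w$ for every $j$.
Since $v_1$ improves at least one path, the gain of $v^\dagger$ would exceed that of $v_1$ by more than $w$, contradicting Eq.~\eqref{eq:greedy}.
Thus $f(v_1)\ge f^*(\cK)-3w$.
Now let $b'>b$ be a quiet batch with the same dictionary, and hence the same $\cK$.
By (c), every path $g$ of batch $b'$ satisfies
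\begin{equation}
g^*(\tilde A_{b'-1})\ge g(v_1)\ge f^*(\cK)-4w\ge g^*(\cK)-5w,
\end{equation}
so batch $b'$ sweeps nothing in the low bands.
The dictionary takes at most $N+1$ values.
Hence at most $N+1$ quiet batches, and at most $3N+1$ batches in total, have a low step.

\smallskip
Adding the three counts, we have on $\cE$
\begin{equation}
\sum_bn_b\le36M\sum_bD_b+18M\sum_b\bar D_b+18L^2N+7L(3N+1).
\end{equation}
The right-hand side is nonnegative everywhere, so Eq.~\eqref{eq:telescope} yields
\begin{equation}\label{eq:count}
\sum_b\E[n_b\bm1_\cE]\le72M\,\E[\Psi_f(\tilde A_{b_0})]+CL^2(N+1).
\end{equation}

\medskip\noindent\emph{Step 5: from the count to the regret.}
Let $\tilde r_b=f^*(V)-f^*(\tilde A_b)$, and let $p(S)=\Pr(f\in E_S\mid\cH_b)$ for each fixed tuple $S$.
Let $S_b$ be the tuple of the first $n_b$ rounded inputs of batch $b$.
By Condition~\ref{cnd}, $\Pr(\tilde r_b>2\kappa)\le\E[p(S_b)]$.

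On $\cE$, if $n_b<Q$, then step $n_b+1$ has gain below $\kappa$, and Eq.~\eqref{eq:residual} shows that no path lies in $E_{S_b}$.
If $1\le n_b<Q$, then (d) and $Q\le M$ give $Qp(S_b)\le Ln_b$.
The same inequality is trivial if $n_b=Q$.
If $n_b=0$, then the event $\mathcal F$ that no path lies in $E_\emptyset$ occurs.
With $p=p(\emptyset)$,
\begin{equation}
\E[Qp\,\bm1_{\mathcal F}\mid\cH_b]=Qp(1-p)^M\le Mp(1-p)^{M-1}\le\Pr(\mathcal F^c\mid\cH_b).
\end{equation}
Moreover, $n_b\ge1$ on $\mathcal F^c\cap\cE$, so $\Pr(\mathcal F^c)\le\E[n_b\bm1_\cE]+\Pr(\cE^c)$.
Combining these cases gives
\begin{equation}\label{eq:link}
Q\Pr(\tilde r_b>2\kappa)\le(L+1)\,\E[n_b\bm1_\cE]+(Q+1)\Pr(\cE^c).
\end{equation}

Finally, $|r_b-\tilde r_b|\le2\omega(f)$.
Hence $\Pr(r_b>\epsilon)\le\Pr(\tilde r_b>2\kappa)+6T^{-8}$, and Eq.~\eqref{eq:psi} gives
\begin{equation}
\E[\Psi_f(\tilde A_{b_0})]\le\min\big\{L,\ 3\,\E[r_{b_0}]/\epsilon+6T^{-8}\big\}.
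\end{equation}
Sum Eq.~\eqref{eq:link} over $b$, and insert Eqs.~\eqref{eq:count} and \eqref{eq:N} and $\Pr(\cE^c)\le2/T$.
This proves Eq.~\eqref{eq:main}.
\end{proof}

\section{Proofs of Theorems~\ref{thm1} and~\ref{thm2} and Corollary~\ref{cor1}}\label{apn:upper}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
Since $T_\epsilon\le T$, the claim is trivial if $T<\max\{M,L,100\}$.
Otherwise, apply Lemma~\ref{lem:main} with $\epsilon_0=\epsilon$ and $b_0=0$, and use $\lambda\ge\epsilon$.
The terms $b=0,1$ in $T_\epsilon$ contribute at most $2Q\le2M$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
Take $\epsilon_0=1/T$.
Replacing $\lambda$ by $\max\{\lambda,1/T\}$ increases the claimed bound by at most a constant factor, so we assume $\lambda\ge1/T$.
For small $c$, the hypothesis $Q\le M\le cT/L^3$ implies $T\ge\max\{M,L,100\}$ and $B\ge4L$.
Write $\Gamma=\Gamma_T(\lambda)$ and $e_b=\E[r_b]$, and set
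\begin{equation}
J=\lceil\log_2T\rceil\le L,\qquad W=\lfloor B/J\rfloor,\qquad\epsilon_1=\frac1T+540LM\zeta+L^{7/2}\lambda\sqrt{\Gamma/T}.
\end{equation}
Then $Q(W-1)\ge T/(2L)$.
Let $b_0+W\le B$.
Since $r_b$ is nonincreasing, Lemma~\ref{lem:main} gives, for every $\epsilon\ge\epsilon_1$,
\begin{equation}
\Pr(r_{b_0+W}>\epsilon)\le\frac CT\Big(\frac{L^2Me_{b_0}}{\epsilon}+L^4\Gamma+\frac{L^7\Gamma\lambda^2}{\epsilon^2}\Big).
\end{equation}
Integrate this over $\epsilon_1\le\epsilon\le R$.
The range below $\epsilon_1$ contributes at most $\epsilon_1$ to $e_{b_0+W}$, and the range above $R$ contributes at most $4u$ by Eq.~\eqref{eq:range}.
Using $\log(R/\epsilon_1)\le L$ and $L^7\Gamma\lambda^2/(T\epsilon_1)\le\epsilon_1$, we obtain
\begin{equation}
e_{b_0+W}\le\frac{CL^3M}{T}\,e_{b_0}+C\Big(\epsilon_1+\frac{L^{9/2}\Gamma}{T}\Big).
\end{equation}
For small $c$, the coefficient of $e_{b_0}$ is at most $1/2$.
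Apply the inequality for $b_0=0,W,\ldots,(J-1)W$.
Since $e_B\le e_{JW}$ and $2^{-J}e_0\le(R+1)/T$, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor1}]
Take $\epsilon_0=\epsilon$ for the first claim and $\epsilon_0=1/T$ for the second.
As above, we may assume $T\ge\max\{M,L,100\}$.
For the analysis, extend the $j$-th sample on $A_{b-1}$ to a path $g_j=h_j+\eta_j$.
Here $\eta_j$ is an independent draw of the residual $f-\E[f\mid f|_A]$ for the fixed set $A=A_{b-1}$.
All observed inputs lie in $A_{b-1}$, so $g_1,\ldots,g_M$ are independent posterior draws, and the independence required in Condition~\ref{cnd} holds.

Since $A_0\subset A_{b-1}$, each $\eta_j(x)$ has standard deviation at most $\tau$, and each row of each $\bm P_S$ has norm at most $\tau$.
For fixed $A$, write $f=h+\eta$ with $h=\E[f\mid f|_A]$.
The residual $\eta$ is symmetric and independent of $h$, and $\omega$ is a seminorm.
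Therefore,
\begin{equation}
\E[\omega(\eta)]\le\tfrac12\E[\omega(h+\eta)]+\tfrac12\E[\omega(h-\eta)]=\E[\omega(f)]\le u.
\end{equation}
The run uses at most $T^2$ paths and at most $T^3$ coordinates of the vectors $\bm z_j$.
With probability at least $1-T^{-2}-T^{-6}-T^{-5}\ge1-1/T$, we thus have, throughout the run,
\begin{equation}
\omega(\eta_j)\le\epsilon_0T^{-4},\qquad\max\nolimits_V|\eta_j|\le\tau\sqrt{2L},\qquad\|\bm z_j\|_2\le\sqrt{2QL}.
\end{equation}
On this event, for every candidate set $S$, each value in Eq.~\eqref{eq:reparam} differs from the corresponding value of $g_j$ by at most $\epsilon_0T^{-4}+2\tau\sqrt{2QL}$.
The two estimators of the AF differ by no more than this.
Hence Condition~\ref{cnd} holds with $\zeta=2\epsilon_0T^{-4}+4\tau\sqrt{2QL}$.
Since $540LM\cdot2\epsilon_0T^{-4}\le\epsilon_0/2$, the claims follow from Theorems~\ref{thm1} and~\ref{thm2}.
\end{proof}

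\section{Proof of Theorem~\ref{thm3}}\label{apn:design}

\begin{proof}[\bf Proof of Theorem~\ref{thm3}]
Use the notation of Appendix~\ref{apn:main} with $\epsilon_0=1/T$.
Let $q=\min\{n,Q\}$ and $\Delta_b=\E[f^*(S^\circ)-f^*(A_b)]$, and let $S'$ consist of the first $q$ inputs of batch $b$.

We first apply the classical greedy argument \citep{nemhauser1978}.
For any set $S$, the difference $\hat\alpha_b(S^\circ)-\hat\alpha_b(S)$ is at most the sum of the marginal gains of the $n$ elements of $S^\circ$ over $S$.
Each greedy step therefore removes at least a fraction $1/n$ of this difference, and
\begin{equation}\label{eq:submodular}
\E[\hat\alpha_b(S')]\ge\big(1-(1-1/n)^q\big)\E[\hat\alpha_b(S^\circ)]\ge\frac{q}{2n}\Delta_{b-1}.
\end{equation}

For an upper bound, apply Lemma~\ref{lem:uniform}(i), given $\cH_b$, to
\begin{equation}
\phi_S(g)=\min\big\{R,\ g^*(\pi(A_{b-1})\cup S)-g^*(\pi(A_{b-1}))\big\}.
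\end{equation}
The number $\phi_{\pi(S')}(g)$ differs from $g^*(A_{b-1}\cup S')-g^*(A_{b-1})$ by at most $\xi(g)$.
Take expectations, use Eq.~\eqref{eq:range}, and bound $\phi_S$ by $R$ on the failure event of the lemma.
This gives
\begin{equation}
\E[\hat\alpha_b(S')]\le2(\Delta_{b-1}-\Delta_b)+\frac{RLq}{M}+CRu.
\end{equation}
Together with Eq.~\eqref{eq:submodular} and $u\le1/M$, we obtain
\begin{equation}
\Delta_b\le\Big(1-\frac{q}{4n}\Big)\Delta_{b-1}+\frac{CL^{3/2}q}{M}.
\end{equation}
The bound follows by iteration, since $\Delta_0\le R+1$ and $Bq/n=T/\max\{n,Q\}$.

The example for PTS is in the spirit of \citep{russo2022}.
PTS selects each input as the maximizer of a fresh posterior path.
Let $K=\lceil\exp(\log^2T)\rceil$, $\X=\{0,\star,1,\ldots,K\}$, $A_0=\{0\}$, and $S^\circ=\{\star\}$.
Let $f(0)=0$ and $f(\star)=1$, and let $f(1),\ldots,f(K)$ be i.i.d.\ $\mathcal N(0,1/\log K)$.
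Every posterior path has at least $K-T$ independent coordinates with the prior law, and for large $T$ each exceeds $1$ with probability at least $K^{-2/3}$.
Hence PTS ever selects $\star$ with probability at most $T\exp(-K^{1/3}/2)\to0$.
The true values at the distinct selected inputs in $\{1,\ldots,K\}$ are the first at most $T$ terms of an i.i.d.\ sequence with the prior law.
Thus $0\le\E[f^*(A_B)]\le o(1)+\sqrt{2\log(T+1)/\log K}\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm4}}\label{apn:lower}

\begin{proof}[\bf Proof of Theorem~\ref{thm4}]
Let $M\ge C_0T\log T$, where $C_0$ is a large absolute constant, and set
\begin{equation}
m=\lceil16\log T\rceil,\qquad s=T^{-1/2},\qquad\delta=\frac{1}{T^{3/2}\sqrt{\log T}},\qquad a=\frac{\min\{1,M\delta\}}{2000}.
\end{equation}
The domain is the disjoint union of the initial input $0$, the \emph{decoys} $1,\ldots,T$, and the \emph{cube} $\{-1,1\}^m$.
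With independent standard normal variables $Y_1,\ldots,Y_T,\theta_1,\ldots,\theta_m$, define
\begin{equation}
f(0)=0,\qquad f(i)=sY_i,\qquad f(\bm v)=a\Big(\frac{\bm\theta^\top\bm v}{m}-\frac12\Big)\quad(\bm v\in\{-1,1\}^m).
\end{equation}
Assumption~\ref{asm} holds, and $|\X|=T^{O(1)}$.
The decoys are independent of the cube, and the kernel has rank $m$ on the cube.
Hence $\gamma_T(1)\le Ts^2/2+(m/2)\log(1+T)=O(\log^2T)$.
We compare the marginal gains in $\hat\alpha_b$ of decoys and cube inputs, as long as no cube input has been selected.

\medskip\noindent\emph{Gain of a decoy.}
Choose $z<z'$ with $\Pr(Y_1>z)=1/(8T)$ and $\Pr(Y_1>z')=1/(16T)$.
The hazard rate of the standard normal distribution is at most $t+1/t\le2z'$ for $t\in[z,z']$, and $z'\le\sqrt{2\log(16T)}$.
Thus, for large $T$,
\begin{equation}
z'-z\ge\frac{\log2}{2z'}\ge\frac{1}{5\sqrt{\log T}}.
\end{equation}
The sequence $\Pr(\max_iY_i>z\mid\cH_b)$ is a nonnegative martingale with mean at most $1/8$.
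By Doob's inequality, with probability at least $3/4$ it never exceeds $1/2$.

Suppose that it is at most $1/2$ at batch $b$, and let $i\notin A_{b-1}$ be a decoy.
Under the posterior, $Y_i$ is still standard normal and independent of the other decoys.
Hence a posterior path $g$ satisfies
\begin{equation}\label{eq:decoy}
g(i)>sz'\quad\text{and}\quad g(i')\le sz\ \text{ for all decoys }i'\ne i
\end{equation}
with probability at least $1/(32T)$.
By the Chernoff bound, at least $M/(64T)$ of the paths satisfy Eq.~\eqref{eq:decoy}, except with probability $\exp(-M/(256T))\le T^{-3}$.
A union bound over $b$ and $i$ costs $1/T$.
Whichever other decoys have been selected, an unselected decoy then has marginal gain at least
\begin{equation}\label{eq:decoygain}
\frac{s(z'-z)}{64T}\ge\frac{\delta}{320}.
\end{equation}
For $M=\infty$, the same bound holds without the Chernoff step.

\medskip\noindent\emph{Gain of a cube input.}
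If $A_{b-1}$ contains no cube input, then given $\cH_b$, the values $g_j(\bm v)$ are i.i.d.\ $\mathcal N(-a/2,a^2/m)$ over $j$.
Since $g_j(0)=0$, the marginal gain of $\bm v$ is at most $M^{-1}\sum_jg_j(\bm v)_+$ at every step of the batch.
With $t=m/(2a)$,
\begin{equation}\label{eq:mgf}
\E\big[e^{tg_j(\bm v)_+}\mid\cH_b\big]\le1+\E\big[e^{tg_j(\bm v)}\mid\cH_b\big]=1+e^{-m/8}\le1+T^{-2}.
\end{equation}
By Markov's inequality, $t\sum_jg_j(\bm v)_+\le MT^{-2}+m$ except with probability $e^{-m}$.
A union bound over $b$ and $\bm v$ costs $T(2/e)^m\le T^{-3}$.
Every cube input then has marginal gain at most
\begin{equation}\label{eq:cubegain}
\frac{2a}{mT^2}+\frac{2a}{M}\le\frac{\delta}{500}.
\end{equation}
For $M=\infty$, Eq.~\eqref{eq:mgf} and $y\le e^y-1$ bound the gain by $T^{-2}/t$ directly, which gives the same conclusion.

\medskip\noindent\emph{Regret.}
There are $T$ decoys, so an unselected decoy exists at each of the $T$ steps.
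By Eqs.~\eqref{eq:decoygain} and \eqref{eq:cubegain} and induction over the steps, the event $\mathcal G$ that no cube input is ever selected has probability at least $3/4-1/T-T^{-3}\ge1/2$.
Until a cube input is selected, the run does not depend on $\bm\theta$, so $\mathcal G$ is independent of $\bm\theta$.
The maximum of $f$ on the cube is $a(\|\bm\theta\|_1/m-1/2)$, which has mean $a(\sqrt{2/\pi}-1/2)\ge2a/7$.
Since $r_B\ge0$,
\begin{equation}
\E[r_B]\ge\E[r_B\bm1_{\mathcal G}]\ge\frac{2a}{7}\Pr(\mathcal G)-\E\Big[\max_{0\le i\le T}f(i)\Big]\ge\frac a7-\sqrt{\frac{2\log(T+1)}{T}}.
\end{equation}
Finally, $a\ge\min\{1,C_0\sqrt{(\log T)/T}\}/2000$.
For large $C_0$ and $T$, the last term is therefore at most $a/14$.
Hence $\E[r_B]\ge a/14$, as claimed.
\end{proof}

\end{document}
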